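\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{deff}{Definition}[section]
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\eps{\varepsilon}

\title{\LARGE\bf Fault Isolation by Continuous Static Control Allocation: the cost in control authority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the attainable set of an overactuated system must be scaled down if a continuous, memoryless allocation law is to keep faults isolable at every nonzero command. Faults multiply the output of an actuator cluster by an unknown real factor, and each cluster has symmetric convex bounds. With $k\ge2$ controlled effects, isolating $k-1$ simultaneous faults among all clusters costs at least half of the control authority, for every layout, unless $k\in\{2,4,8\}$. The constant and the exceptions are sharp. If faults of idle clusters may be ignored, then under a rank condition the cost is at most $k(k-1)$ times the largest share of one cluster. In this weaker sense, for $q$ identical fully actuated clusters and $k$ not divisible by $8$, isolating $f<\min(k,q)$ faults costs exactly $\max(0,f+1-\rho(k))$ clusters, where $\rho$ is the Radon--Hurwitz function. A marine vessel illustrates the results.
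\end{abstract}

\section{Introduction}
A control allocator distributes a commanded generalized force over redundant effectors. Redundancy enlarges the set of forces that can be produced under input bounds \cite{Durham}, and it leaves room for secondary objectives \cite{survey}. Diagnosis is one such objective. When a group of actuators loses effectiveness, the resulting error points along the force that the group was asked to produce, so the allocator decides which faults can be told apart.

Cristofaro and Johansen \cite{CJ,CJ2} combined this observation with unknown input observers \cite{CPZ}. Their observers isolate up to $k_0-1$ faults, where $k_0\le k$ is the uniform sub-rank of the fault directions and $k$ is the number of controlled effects. They give each cluster of actuators a fixed direction by locking the ratios of its inputs. Cao, Zhang and He \cite{Cao} related the number of isolable faults to the available measurements and to the unknown inputs, and increased it by changing the allocation. Locking, however, has a price: an azimuth thruster held at a fixed angle can no longer push where it is needed. To our knowledge it has not been determined how much of this price is unavoidable.

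We address this question for continuous static allocation laws, symmetric convex bounds on each cluster, and multiplicative faults of unknown sign and size. The \emph{authority} of a law is the factor by which the attainable set is scaled to obtain its domain. Isolation is required at every nonzero command, for almost all fault sizes. The results are as follows.
\begin{itemize}
\item For every layout with $k\ge2$ and $k\notin\{2,4,8\}$, a law that isolates $k-1$ faults among all clusters has authority at most $1/2$ (Theorem \ref{half}). Adding actuators does not remove this limit. Surface vessels ($k=3$) and rigid bodies ($k=6$) are both subject to it.
\item If faults of clusters commanded to zero may be ignored, the loss is at most $k(k-1)$ times the largest share of a cluster. This holds for every layout admitting locked directions of uniform sub-rank $k$ (Theorem \ref{general}).
\item For fully actuated clusters that differ only in size, we compute the optimal authority in the ranges listed in Theorem \ref{exact}. The number of faults that cost nothing is the number $\rho(k)-1$ of independent vector fields on the sphere of commands. For identical clusters and $k=3$ all the values are obtained.
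\item For $k\notin\{2,4,8\}$, a linear law that isolates $k-1$ faults, even in the weaker sense, must lock all but at most $2k-2$ clusters (Theorem \ref{linear}). Among linear laws the device of \cite{CJ} is therefore essentially forced.
\end{itemize}
The values left undetermined are listed in Remark \ref{gaps}.

Topological obstructions are known for stabilizing feedback \cite{Brockett}, inverse kinematics \cite{BW} and barrier functions \cite{deSa}. In control allocation, Franchi and Mizzoni \cite{FM} study the obstructions caused by thrust reversals and construct laws that avoid them. If every cluster is a scalar actuator, the factor $1/2$ is elementary, since an actuator that is never idle cannot reverse. Our theorem shows that it persists for clusters that can steer around zero. The proofs use the theorem of Adams \cite{Adams}, a lemma of Gale \cite{Gale} and ideas from oriented matroids \cite{OM,AD}. The closest geometric argument we know is that of Holmsen, Kincses and Rold\'an-Pensado \cite{HKR}, who compare the sign patterns of two fixed vector configurations through a map of the sphere. Here the configuration itself varies over the sphere.

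Section 2 introduces the model and the two notions of isolation. Section 3 derives the obstructions and then the allocation laws that match them. Section 4 applies the results to marine vessels.

\section{Control allocation setup}
Consider the system
$$
\dot x=Ax+B\tau,\qquad y=Cx,\qquad \tau=\sum_{h=1}^q\delta_h(t)G_hu_h\in\R^k,\qquad k\ge2 .
$$
The inputs are divided into $q$ disjoint clusters, possibly of size one. The unknown real function $\delta_h$ equals $1$ when cluster $h$ is healthy. The input $u_h$ is confined to a compact convex set $\mathbb U_h=-\mathbb U_h$. Put $Z_h=G_h\mathbb U_h$. The attainable set $Z=Z_1+\dots+Z_q$ is assumed to have nonempty interior.

Let $\Sp$ be the unit sphere of $\R^k$, let $H_h(\lambda)=\max_{v\in Z_h}\<\lambda,v\>$ and let $H=\sum_hH_h$. The least share of a set $I$ of clusters and the largest share of a single cluster are
$$
\mu(I)=\min_{\lambda\in\Sp}\frac{\sum_{h\in I}H_h(\lambda)}{H(\lambda)},\qquad
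\eta=\max_h\max_{\lambda\in\Sp}\frac{H_h(\lambda)}{H(\lambda)} .
$$

\begin{deff}
An \emph{allocation law of authority} $\alpha\in(0,1]$ is a family of continuous maps $v_h:\alpha Z\to Z_h$ with $\sum_hv_h(\tau_c)=\tau_c$. The vector $v_h(\tau_c)$ is the \emph{signature} of cluster $h$ at the command $\tau_c$. The cluster is \emph{idle} if its signature is zero, and \emph{loaded} otherwise.
\end{deff}

Continuous inputs give a law through $v_h=G_hu_h$. Conversely, for $\theta<1$ the map $G_h$ has a continuous right inverse from $\theta Z_h$ into $\mathbb U_h$: triangulate a polytope between $\theta Z_h$ and $Z_h$, lift its vertices and interpolate. Working with signatures thus leaves the suprema below unchanged.

Faults reach the plant only through the effect error
\begin{equation}\label{error}
\tau-\tau_c=\sum_h(\delta_h-1)v_h(\tau_c).
\end{equation}
At a constant command, no observer separates constant faults with the same error. If the state is measured and $B$ has full column rank, the observer $\dot{\hat x}=Ax+B\tau_c+x-\hat x$ recovers this error asymptotically.

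We therefore say that $f\ge1$ faults are \emph{isolable among a set $E$ of clusters} at $\tau_c$ if the following holds. For each faulty set $S\subseteq E$ with $|S|\le f$ and almost all fault sizes on $S$, no other faulty set $S'\subseteq E$ with $|S'|\le f$ can produce the same error (\ref{error}).

This holds exactly when any $f+1$ or fewer signatures in $E$ are independent, which is the sub-rank criterion of \cite{CJ}. Indeed, assume independence. If some $j\in S$ is outside $S'$, then $v_j$ is outside the span of the signatures of $S'$, so only a proper subspace of faults on $S$ can be confused with $S'$. If $S\subsetneq S'$, independence on $S'$ excludes confusion. Conversely, let $T$ be a minimal dependent set with $|T|\le f+1$. If $T=\{j\}$, a fault in $j$ has no effect. Otherwise, for distinct $i,j\in T$, every fault on $T\setminus\{i\}$ is reproduced by a fault inside $T\setminus\{j\}$.

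\begin{deff}
Let $2\le s\le\min(k,q)$. A law is \emph{$s$-isolating} if, at every nonzero command, any $s$ or fewer nonzero signatures are independent. It is \emph{strictly $s$-isolating} if, in addition, no cluster is idle at a nonzero command. The suprema of the authorities of such laws are denoted by $\alpha_s$ and $\alpha_s^*$, with value $0$ if there is no such law.
\end{deff}

Thus $\alpha_s$ refers to isolating $s-1$ faults among the loaded clusters, and $\alpha_s^*$ to isolating $s-1$ faults among all clusters. Recovering $f$ faults for all sizes, rather than almost all, corresponds to $s=2f$.

\section{Fault isolation and control authority}
Write $k=2^{4i+j}n$ with $n$ odd and $0\le j\le3$, and set $\rho=\rho(k)=8i+2^j$. For $k\ge2$ one has $\rho=k$ exactly when $k\in\{2,4,8\}$. We use the following two classical facts; see \cite{Adams}.
\begin{itemize}
\item (Hurwitz--Radon) There are matrices $J_0=I,J_1,\dots,J_{\rho-1}$ such that the vectors $J_i\lambda$ are orthonormal for every $\lambda\in\Sp$.
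\item (Adams) The sphere $\Sp$ does not carry $\rho$ continuous, everywhere independent tangent vector fields.
\end{itemize}

\subsection{Clusters that cannot contribute}\label{obstruction}
Fix a law of authority $\alpha$ and a number $0<\beta<\alpha$. Let $\tau(\lambda)$ be the point of $\alpha Z$ nearest to $R\lambda$. It is continuous in $\lambda\in\Sp$ and satisfies $\<\lambda,z-\tau(\lambda)\>\le\<\tau(\lambda),z-\tau(\lambda)\>/R$ for all $z\in\alpha Z$. Hence $\<\lambda,\tau(\lambda)\>\ge\beta H(\lambda)>0$ on $\Sp$ when $R$ is large. Setting
$$
x_h(\lambda)=v_h(\tau(\lambda)),\qquad y_h(\lambda)=\<\lambda,x_h(\lambda)\>,\qquad y_h^+=\max(y_h,0),
$$
we obtain
\begin{equation}\label{budget}
\sum_hy_h(\lambda)\ge\beta H(\lambda),\qquad y_h(\lambda)\le H_h(\lambda).
\end{equation}
In particular, if at some $\lambda$ we have $y_h\le0$ for all $h\in I$, then $\beta\le1-\mu(I)$.

Adams' theorem excludes continuous, everywhere independent maps $w_0,\dots,w_\rho:\Sp\to\R^k$ with $\<\lambda,w_0(\lambda)\>>0$. Indeed, projecting $w_1,\dots,w_\rho$ onto $\lambda^\perp$ along $w_0$ would give $\rho$ independent tangent fields. We apply this to a set $S$ of $s>\rho$ clusters.

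Let the law be $s$-isolating, and suppose that at every $\lambda$ at least $\rho+1$ indices of $S$ have $y_h>0$. Define
$$
w_l=\sum_{h\in S}h^l\,y_h^+x_h,\qquad l=0,\dots,\rho .
$$
The nonzero vectors $y_h^+x_h$, $h\in S$, are independent, and any $\rho+1$ columns of the Vandermonde matrix $(h^l)$ are independent. So the $w_l$ are independent and $\<\lambda,w_0\>>0$, a contradiction. At some $\lambda$, therefore, at least $s-\rho$ indices of $S$ have $y_h\le0$.

Now let the law be strictly $s$-isolating, and suppose that at every $\lambda$ some index of $S$ has $y_h>0$. Keep $w_0$ as above and put $w_l=x_{h_l}-x_{h_0}$ for $1\le l\le\rho$, with fixed distinct $h_0,\dots,h_\rho\in S$. In the independent family $(x_h)_{h\in S}$, the coefficients of $w_0$ have positive sum and those of the other $w_l$ have sum zero. The $w_l$ are again independent, a contradiction. Letting $\beta$ tend to $\alpha$, we have proved the following.

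\begin{theo}\label{fields}
If $s>\rho(k)$, then for every set $S$ of $s$ clusters
$$
\alpha_s\le1-\min\{\mu(I):I\subset S,\ |I|=s-\rho(k)\},\qquad \alpha_s^*\le1-\mu(S).
$$
\end{theo}

\subsection{Maximal isolation without idle clusters}
For $s=k$ a much stronger obstruction appears. It rests on a standard consequence of the non-parallelizability of spheres, whose proof we include. The degree of a map $\Sp\to\R^k\setminus\{0\}$ means the degree of its normalization.

\begin{lem}\label{degree}
Let $k\notin\{2,4,8\}$, and let $M(\lambda)$ be a continuous $k\times k$ matrix function on $\Sp$ with positive determinant. Then $\lambda\mapsto M(\lambda)\lambda$ has odd degree.
\end{lem}
\begin{proof}
Let $e$ be the first coordinate vector. The homology class of the diagonal of $\Sp\times\Sp$ is the sum of the classes of the factors. Applying $(\lambda,\nu)\mapsto M(\lambda)\nu$ shows that the degree is $1+\deg(Me)$.

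If $k$ is odd, $Me$ is homotopic to $M(-e)=-Me$, which has the opposite degree. So $\deg(Me)=0$.

Let $k$ be even. By Gram--Schmidt, the possible values of $\deg(Me)$ form the image of $\pi_{k-1}(SO(k))\to\pi_{k-1}(\Sp)=\mathbb Z$. This subgroup contains $2$, as is seen from $M=(I-2\lambda\lambda^T)(I-2ee^T)$. If it contained an odd number it would contain $1$. Homotopy lifting would then give a continuous orthonormal frame with first vector $\lambda$, forcing $\rho=k$.
\end{proof}

Consider a strictly $k$-isolating law, with the notation of Section \ref{obstruction}. Put $V(\lambda)=[x_1(\lambda)\ \cdots\ x_q(\lambda)]$ and fix one value $W=V(\lambda_0)$. Every $k\times k$ minor of $V(\lambda)$ is nonzero, and so has constant sign on $\Sp$.

\emph{Sign patterns.} For a $k\times q$ matrix $V$ with nonzero maximal minors, let
$$
\mathcal L(V)=\{\mathrm{sign}(V^T\nu):\nu\ne0\}\subset\{-1,0,1\}^q .
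$$
The zeros of $V^T\nu$ correspond to at most $k-1$ columns. These are independent, so a small change of $\nu$ can give them any small values. Consequently:
\begin{quote}
$(*)$ a sign vector that agrees with $\mathrm{sign}(V^T\nu)$ wherever the latter is nonzero belongs to $\mathcal L(V')$ for all $V'$ near $V$, including $V$.
\end{quote}
In particular $\mathcal L(V)\subseteq\mathcal L(V')$ for nearby $V'$. Conversely, if a fixed $\omega$ equals $\mathrm{sign}(V_n^T\nu_n)$ with $V_n\to V$ and $|\nu_n|=1$, then $(*)$ at a limit point of $\nu_n$ gives $\omega\in\mathcal L(V)$. So $\mathcal L$ is locally constant, and $\mathcal L(V(\lambda))=\mathcal L(W)$ on $\Sp$.

For $\kappa>0$ define
$$
z_h(\lambda)=\frac{y_h(\lambda)}{\max(\kappa,|y_h(\lambda)|)}\in[-1,1],
$$
and let $\omega(\lambda)$ be $z(\lambda)$ with the entries of modulus less than $1$ replaced by zero. If $\kappa$ is small, then $\omega(\lambda)\in\mathcal L(W)$ for all $\lambda$. Otherwise a fixed $\omega\notin\mathcal L(W)$ would occur along sequences $\kappa_n\to0$ and $\lambda_n\to\lambda$. It would agree with the nonzero signs of $V(\lambda)^T\lambda$, contrary to $(*)$. Fix such a $\kappa$.

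\emph{A map onto a zonotope boundary.} Let $P=W[-1,1]^q$ and $\Phi(\lambda)=Wz(\lambda)$. If $\omega(\lambda)=\mathrm{sign}(W^T\nu)$, then $\Phi(\lambda)$ maximizes $\<\nu,\cdot\>$ on $P$, so $\Phi(\lambda)\in\partial P$. Any $z'\in[-1,1]^q$ with $Wz'=\Phi(\lambda)$ must equal $\omega(\lambda)$ on the support of $\omega(\lambda)$, and the remaining columns of $W$ are independent. Hence
\begin{equation}\label{unique}
z'\in[-1,1]^q,\quad Wz'=\Phi(\lambda)\qquad\Longrightarrow\qquad z'=z(\lambda).
\end{equation}
Moreover $\Phi(\lambda)=M(\lambda)\lambda$ with
$$
M(\lambda)=W\,\mathrm{diag}\Big(\frac1{\max(\kappa,|y_h(\lambda)|)}\Big)V(\lambda)^T .
$$
Corresponding minors of $W$ and $V(\lambda)$ have the same sign, so $\det M(\lambda)>0$ by the Cauchy--Binet formula. These facts yield the first main result.

\begin{theo}\label{half}
Let $q\ge k$ and $k\notin\{2,4,8\}$. Then, for every layout,
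$$
\alpha_k^*\le\frac12\qquad\mbox{and}\qquad\alpha_k^*\le\Big\lfloor\frac{q-k+1}2\Big\rfloor\eta .
$$
\end{theo}
\begin{proof}
By Lemma \ref{degree}, $\Phi$ has odd degree. If $\Phi(-\lambda)$ were never a negative multiple of $\Phi(\lambda)$, then $\Phi(\lambda)+t\Phi(-\lambda)$, $0\le t\le1$, would deform $\Phi$ into an even map, which has even degree. So it is a negative multiple at some $\lambda$. Both points lie on the boundary of the symmetric convex body $P$, whence $\Phi(-\lambda)=-\Phi(\lambda)$, and (\ref{unique}) gives $z(-\lambda)=-z(\lambda)$. For each $h$, at most one of $y_h(\lambda)$ and $y_h(-\lambda)$ is therefore positive. By (\ref{budget}) and the symmetry of $Z_h$,
$$
2\beta H(\lambda)\le\sum_h\big(y_h(\lambda)+y_h(-\lambda)\big)\le H(\lambda),
$$
so $\beta\le1/2$.

Next take $\nu\ne0$ orthogonal to $k-1$ columns of $W$. After changing its sign if necessary, $\omega=\mathrm{sign}(W^T\nu)$ has at most $n=\lfloor(q-k+1)/2\rfloor$ positive entries. Since its degree is nonzero, $\Phi$ attains the point $W\omega\in\partial P$, and there $z(\lambda)=\omega$ by (\ref{unique}). Now (\ref{budget}) gives $\beta\le n\eta$. Let $\beta$ tend to $\alpha$.
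\end{proof}

\subsection{Staggered common modes}
We turn to constructions. Each cluster will be locked on the cells of its own partition of the command set, and will change direction only while idle. The partitions are staggered so that few clusters change at once.

Fix disjoint closed intervals $I_1<\dots<I_q$ of positive length in $(0,1)$, at mutual distance at least $2\ell>0$. Let $\phi_h$ be continuous and nondecreasing, equal to $0$ on the left of $I_h$ and to $1$ on its right.

\begin{lem}\label{stagger}
Let $X$ be a finite simplicial complex of dimension $d$, and let $1\le a\le d$. For each $h$ there are a continuous partition of unity $(\psi_{h\sigma})$ indexed by the simplices $\sigma$, a continuous $\chi_h:X\to[0,1]$ and a closed set $X_h\supseteq\{\chi_h>0\}$, such that at every $\xi\in X$:
\begin{enumerate}
\item the $\sigma$ with $\psi_{h\sigma}(\xi)>0$ for some $h$ form a chain of faces of a simplex containing $\xi$;
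\item $\chi_h(\xi)=1$ for all but at most $a$ indices;
\item if $n_h$ is the number of $\sigma$ with $\psi_{h\sigma}(\xi)>0$, then $\sum_{h:\,\xi\in X_h}(n_h-1)\le d-a$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t_\sigma$ be the coordinate function of the barycenter of $\sigma$ in the barycentric subdivision. The $\sigma$ with $t_\sigma(\xi)>0$ form a chain as in item 1. Put $p_i=\sum_{\dim\sigma\ge i}t_\sigma$, so that $1=p_0\ge\dots\ge p_{d+1}=0$. For $\dim\sigma=i$ set
$$
\psi_{h\sigma}=\phi_h(p_{i+1}+t_\sigma)-\phi_h(p_{i+1}).
$$
At most one $t_\sigma$ of each dimension is positive, so the sum over $\sigma$ telescopes to $1$. Item 1 is clear. Define
$$
\chi_h=\min\Big(1,\min_{1\le i\le a}\frac{\mathrm{dist}(p_i,I_h)}\ell\Big),\qquad
X_h=\{\phi_h(p_i)\in\{0,1\}\mbox{ for }1\le i\le a\}.
$$
Each $p_i$ is at distance less than $\ell$ from at most one interval, which gives item 2. Finally, $n_h-1$ is at most the number of $i$ with $0<\phi_h(p_i)<1$. On $X_h$ such an $i$ lies in $\{a+1,\dots,d\}$, and each $i$ is counted for at most one $h$.
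\end{proof}

Let $V_h$ be the linear span of $Z_h$. Assume that the clusters can be locked with uniform sub-rank $k$:
\begin{equation}\label{rank}
\mbox{there are vectors in }V_1,\dots,V_q,\mbox{ one in each, any $k$ of which are independent.}
\end{equation}
Put $\beta=1-k(k-1)\eta$ and suppose $\beta>0$. Then $q\ge1/\eta>k(k-1)$. We construct a $k$-isolating law of any authority $0<\alpha<\beta$.

\emph{Reserve clusters.} For $j=1,\dots,k-1$ in turn, choose a set $R_j$ of $k$ clusters not yet chosen, and vectors $b_h\in Z_h$ for $h\in R_j$, so as to maximize the modulus of their determinant. The maximum is positive by (\ref{rank}). Let $R=\bigcup_jR_j$. By maximality and Cramer's rule,
\begin{equation}\label{cramer}
Z_h\subseteq P_j:=\sum_{i\in R_j}[-1,1]\,b_i\qquad\mbox{for all }h\notin R\mbox{ and all }j .
\end{equation}

\emph{A reference allocation.} Comparing support functions gives $\beta Z\subseteq\sum_{h\notin R}Z_h$. Choose $\theta<1$ and a polytope $D$ with $\alpha Z\subseteq D\subseteq\theta\beta Z$. Triangulate $X=\partial D$. Decomposing the vertices and interpolating gives continuous maps $g_h:X\to\theta Z_h$, $h\notin R$, with $\sum_{h\notin R} g_h(\tau)=\tau$. Refine the triangulation until each $g_h$ varies by at most $\eps$ on each simplex.

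\emph{Locked directions.} For $h\notin R$ and each simplex $\sigma$, choose $b_{h\sigma}\in V_h$ within $\eps$ of the value of $g_h$ at the barycenter. For small $\eps$ it lies in $Z_h$. For $h\in R$ choose $b_h'\in Z_h$ within $\eps$ of $b_h$. By (\ref{rank}), each determinant of $k$ of these vectors from distinct clusters is a nonzero polynomial in the choices. We may therefore make all these determinants nonzero.

Apply Lemma \ref{stagger} with $a=d=k-1$ and set, for $\tau\in X$,
$$
v_h(\tau)=\chi_h(\tau)\sum_\sigma\psi_{h\sigma}(\tau)\,b_{h\sigma}\in Z_h,\qquad h\notin R .
$$
By item 3, a nonzero $v_h(\tau)$ is a multiple of a single $b_{h\sigma}$.

\emph{Compensation.} By item 1, the deficit $e(\tau)=\tau-\sum_{h\notin R}v_h(\tau)$ is within $2q\eps$ of $\sum_{h\notin R}(1-\chi_h)g_h$. By item 2 and (\ref{cramer}), the latter vector lies in $(k-1)\theta P_j$ for every $j$. For small $\eps$, the coordinates of $e(\tau)/(k-1)$ in each basis $(b_h')_{h\in R_j}$ thus have modulus at most $1$. For $h\in R_j$, let $v_h(\tau)$ be the corresponding multiple of $b_h'$. Then $\sum_hv_h(\tau)=\tau$, and any $k$ or fewer nonzero signatures are independent. Extending by $v_h(t\tau)=tv_h(\tau)$, $0\le t\le1$, completes the proof of the next statement.

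\begin{theo}\label{general}
Every layout with $q\ge k$ that satisfies (\ref{rank}) has $\alpha_k\ge1-k(k-1)\eta$.
\end{theo}

For fixed $k\notin\{2,4,8\}$ and many small clusters satisfying (\ref{rank}), $\alpha_k$ is thus close to $1$ while $\alpha_k^*\le1/2$.

\subsection{Similar clusters}
In this subsection the clusters are \emph{similar}, meaning that
$$
Z_h=c_hZ,\qquad c_1\ge\dots\ge c_q>0,\qquad\sum_hc_h=1 .
$$
Then $\mu(I)=\sum_{h\in I}c_h$ and $\eta=c_1$. The first lemma shows that it suffices to place enough vectors in the correct half-space.

\begin{lem}\label{realize}
Let $x_h:\Sp\to\R^k$ be continuous. Suppose that, for every $\lambda$, the indices with $\<\lambda,x_h(\lambda)\>>0$ have total share at least $\beta$. For each $0<\alpha<\beta$ there is a law of authority $\alpha$ whose signatures at $\tau\ne0$ have the same dependent subsets as the vectors $x_h(\tau/|\tau|)$.
\end{lem}
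\begin{proof}
Put $y_h=\<\lambda,x_h\>$. By compactness there is $\kappa>0$ such that the indices with $y_h>\kappa$ have total share at least $\beta$ everywhere. For small $\eps>0$ let
$$
g_h=\eps+\frac{c_hy_h^+}{\max(y_h,\kappa)^2}>0,\qquad\bar x=\sum_hg_hx_h,\qquad m=\<\lambda,\bar x\> .
$$
Uniformly on $\Sp$ we have $m\ge\beta-O(\eps)$ and $|g_hy_h|\le c_h+O(\eps)$. The linear map
$$
Lz=\<\lambda,z\>\lambda+\eps\big(z-\<\lambda,z\>\bar x/m\big)
$$
equals $\eps I$ on $\lambda^\perp$ and sends $\bar x$ to $m\lambda$, so it is invertible. With $\lambda=\tau/|\tau|$, define $v_h(\tau)=|\tau|g_hLx_h/m$ and $v_h(0)=0$. These continuous maps sum to $\tau$ and have the required dependent subsets. Finally, $v_h=(g_hy_h/m)\tau+O(\eps)$ belongs to $(c_h\alpha/\beta+O(\eps))Z\subseteq Z_h$ for $\tau\in\alpha Z$.
\end{proof}

Independent families will be combined by the lexicographic scaling familiar from unions of oriented matroids \cite{OM}.

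\begin{lem}\label{lex}
Let $x_h,w_h$, $h\in S\subseteq\{1,\dots,q\}$, be continuous vector functions on a compact space, and let $T$ consist of the $|T|$ largest elements of $S$. Suppose that $(x_h)_{h\in S\setminus T}$ and $(w_h)_{h\in T}$ are each independent everywhere. Then the pairs $(x_h,M^hw_h)$, $h\in S$, are independent everywhere for all large $M$.
\end{lem}
\begin{proof}
The component of their exterior product having $|T|$ factors in the second space is
$$
\sum_{T'\subseteq S,\ |T'|=|T|}\pm M^{\sum_{h\in T'}h}\bigwedge_{h\in S\setminus T'}x_h\otimes\bigwedge_{h\in T'}w_h .
$$
Only $T'=T$ has the largest exponent, and its coefficient is bounded away from zero.
\end{proof}

The next lemma supplies the components transversal to the command when idling is allowed.

\begin{lem}\label{sections}
Let $X$ be a compact smooth manifold of dimension $d$, and let $\Pi_\xi$, $\xi\in X$, be a continuous family of orthogonal projections of rank $d$ in $\R^k$. For $1\le a\le d$ there are $\chi_h,X_h$ as in Lemma \ref{stagger} and continuous $w_h(\xi)\in\mathrm{im}\,\Pi_\xi$ such that, whenever $|T|\le a$, the vectors $(w_h)_{h\in T}$ are independent on $\bigcap_{h\in T}X_h$.
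\end{lem}
\begin{proof}
Let $N=q2^{d+1}$. By a volume estimate there is $\kappa>0$, depending only on $d$ and $q$, such that for any $2^N$ proper subspaces of $\R^d$ some unit vector has distance at least $\kappa$ from all of them. Triangulate $X$ so finely that $\Pi_\xi$ varies by at most $\eps$ in norm on each simplex. Write $\Pi_\sigma$ for its value at the barycenter of $\sigma$.

Go through the pairs $(h,\sigma)$ in order of nondecreasing $\dim\sigma$. Choose a unit vector $b_{h\sigma}\in\mathrm{im}\,\Pi_\sigma$ at distance at least $\kappa$ from every span of fewer than $d$ vectors $\Pi_\sigma b_{h'\sigma'}$ with $(h',\sigma')$ earlier and $\sigma'\subseteq\sigma$. There are at most $N$ such vectors.

Let $b_1,\dots,b_n$, $n\le d$, be chosen vectors, listed in order of choice, that belong to a chain of faces of a simplex containing $\xi$. Suppose $\sum_jz_j\Pi_\xi b_j=0$ with $\max_j|z_j|=1$. Then $|\sum_jz_jb_j|\le d\eps$, and the choice of $b_j$ gives
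$$
\kappa|z_j|\le2d\eps+\sum_{l>j}|z_l| .
$$
Downward induction gives $|z_j|=O(\eps)$ for all $j$, with a constant depending only on $d$ and $q$. This is impossible for small $\eps$, so the $\Pi_\xi b_j$ are independent.

Apply Lemma \ref{stagger} and put $w_h=\sum_\sigma\psi_{h\sigma}\Pi_\xi b_{h\sigma}$. On $\bigcap_{h\in T}X_h$, the sums for $h\in T$ use disjoint nonempty sets of pairs $(h,\sigma)$. By item 3 there are at most $|T|+d-a\le d$ pairs in all, and by item 1 they lie on a chain. Hence the sums are independent.
\end{proof}

When idling is forbidden, we let the clusters travel in single file along a curve that meets every open half-space.

\begin{lem}\label{blocks}
For $n\in\{1,2,3\}$ there are $\kappa>0$ and continuous maps $b^n_1,\dots,b^n_q:\R^n\to\R^n$ with the following properties. Any $n-1$ of them are independent everywhere. For $|\xi|\ge1$ one has $b_h^n(\xi)=b_h^n(\xi/|\xi|)$, and $\<\xi,b_h^n(\xi)\>\ge\kappa|\xi|$ for all but at most $n-1$ indices.
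\end{lem}
\begin{proof}
Let $\gamma(t)$ consist of the first $n$ coordinates of
$$
\big(\cos t,\ \sin t,\ \tfrac12+\cos3t\big),\qquad-\tfrac12\le t\le\tfrac{11}2 .
$$
Any $n-1$ points of $\gamma$ with distinct parameters are independent. Only $n=3$ needs a check. Two dependent points would be opposite, with parameters differing by $\pi$, but then their last coordinates add up to $1$.

The six vectors $\gamma(i\pi/3)$, $0\le i\le5$, span $\R^n$. They sum to zero with weight $1$ for even $i$ and weight $3$ for odd $i$. So the open sets $O_i=\{\xi:\<\xi,\gamma(i\pi/3)\>>0\}$ cover the unit sphere. Take a partition of unity $m_0,\dots,m_5$ on the sphere, with $m_i$ compactly supported in $O_i$ and at most $n$ functions nonzero at each point. It is obtained by grouping the vertex coordinate functions of a fine triangulation. Put $p_i=m_i+\dots+m_5$ and, for small $\eps>0$,
$$
t_h(\xi)=\frac\pi3\min(1,|\xi|)\sum_{i=1}^5\phi_h\big(p_i(\xi/|\xi|)\big)-\eps h,\qquad b_h^n(\xi)=\gamma(t_h(\xi)),
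$$
with $t_h(0)=-\eps h$. Since $\phi_1\ge\dots\ge\phi_q$, the $t_h$ are distinct, which gives independence.

At a unit vector $\xi$, the $p_i$ take at most $n-1$ distinct values in $(0,1)$. For each $h$ whose interval $I_h$ contains none of them, $t_h=i\pi/3-\eps h$ for some $i$ with $m_i(\xi)>0$. Compactness of the supports gives the last assertion.
\end{proof}

The constructions can now be matched with the obstructions.

\begin{theo}\label{exact}
Let the clusters be similar, let $2\le s\le\min(k,q)$ and let $\rho=\rho(k)$.
\begin{enumerate}
\item If $s\le\rho$, then $\alpha_s=\alpha_s^*=1$.
\item If $s>\rho$ and $r=\min(\rho,4)$, then
$$
1-(c_{r+1}+\dots+c_s)\le\alpha_s\le1-(c_{\rho+1}+\dots+c_s).
$$
The two bounds coincide when $k$ is not divisible by $8$.
\item If $\rho<s\le2k/3$, then $\alpha_s^*=1-(c_1+\dots+c_s)$.
\item If $q\ge k$, $k\notin\{2,4,8\}$ and the shares are equal, then $\displaystyle\alpha_k^*=\frac1q\Big\lfloor\frac{q-k+1}2\Big\rfloor$.
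\end{enumerate}
\end{theo}
\begin{proof}
The upper bounds follow from Theorem \ref{fields} with $S=\{1,\dots,s\}$ and from Theorem \ref{half}. For each lower bound we exhibit a family to which Lemma \ref{realize} applies.

1. The vectors $x_h=\sum_{i=0}^{\rho-1}h^iJ_i\lambda$ satisfy $\<\lambda,x_h\>=1$, and any $\rho$ of them are independent.

2. The number $r\in\{1,2,4\}$ divides $k$. Identify $\R^k$ with $\mathbb F^{k/r}$, where $\mathbb F$ is the real, complex or quaternion algebra of dimension $r$, with standard basis $e_0=1,\dots,e_{r-1}$. The lines $\xi=\lambda\mathbb F$ form a projective space $X$ of real dimension $d=k-r$. The projection $\Pi_\xi$ onto $\xi^\perp$ has rank $d$. Apply Lemma \ref{sections} with $a=s-r$, and put $x_h=\lambda\sum_{i<r}h^ie_i\in\xi$. Any $r$ of the $x_h$ are independent. Define
$$
\tilde x_h=x_h+M^hw_h\quad(h\le r),\qquad\tilde x_h=\chi_h\,(x_h+M^hw_h)\quad(h>r).
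$$
Consider a set $S$ of at most $s$ indices with $\tilde x_h\ne0$. If $|S|\le r$, independence follows by projecting onto $\xi$. Otherwise let $T$ consist of its $|S|-r\le a$ largest indices. They exceed $r$, so $\xi\in\bigcap_{h\in T}X_h$. Lemma \ref{lex}, applied on the preimage of this compact set in $\Sp$, gives independence for large $M$. One $M$ serves all the finitely many sets $S$.

Every nonzero $\tilde x_h$ has positive product with $\lambda$. At most $s-r$ of the vectors vanish, all with $h>r$, so their total share is at most $c_{r+1}+\dots+c_s$.

3. Since $\lceil3s/2\rceil\le k$, we can split $\R^k$ into coordinate blocks of sizes $n_j\in\{1,2,3\}$ with $\sum_j(n_j-1)=s$. Repeated use of Lemma \ref{lex} on the product of the unit balls gives constants $M_{hj}>0$ such that any $s$ of the vectors $(M_{hj}b_h^{n_j}(\xi_j))_j$ are independent. This holds for all $\xi_j$, since $b^{n_j}_h$ is radially constant outside the ball. Let $\lambda_j$ be the blocks of $\lambda$ and set
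$$
x_h(\lambda)=\big(M_{hj}\,b_h^{n_j}(R\lambda_j)\big)_j .
$$
The blocks with $|\lambda_j|\ge1/R$ have at most $s$ exceptional indices in total, in the sense of Lemma \ref{blocks}. For any other $h$, each such block contributes at least $\kappa M_{hj}|\lambda_j|$ to $\<\lambda,x_h\>$. The remaining blocks contribute $O(1/R)$. Some block has $|\lambda_j|\ge k^{-1/2}$, so $\<\lambda,x_h\>>0$ when $R$ is large. The exceptional indices have total share at most $c_1+\dots+c_s$.

4. Take the constant vectors $x_h=(-1)^h(1,h,\dots,h^{k-1})$, any $k$ of which are independent. Gale's lemma (\cite{Gale}, \cite[Section 3.5]{Mat}) states that, if $q\ge2n+k-1$, every open half-space bounded by a hyperplane through the origin contains at least $n$ of them. Take $n=\lfloor(q-k+1)/2\rfloor$.
\end{proof}

Item 4, as $q\to\infty$, shows that the constant $1/2$ in Theorem \ref{half} cannot be lowered. Item 1 shows that the dimensions $2$, $4$ and $8$ are true exceptions.

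\begin{rem}\label{gaps}
For similar clusters, $\alpha_s$ is determined for every $k\le15$. Only bounds are obtained when $k\ge16$ is a multiple of $8$ and $s>\rho$. The value of $\alpha_s^*$ is not determined for $\max(\rho,2k/3)<s<k$, nor for $s=k\notin\{2,4,8\}$ with unequal shares.
\end{rem}

\begin{rem}
The upper bounds also apply to the steady state of a dynamic allocator, provided that it is exact and depends continuously on the command alone. Path dependence can avoid them. For similar clusters, an allocator may transport an orthonormal frame with first vector $\tau_c/|\tau_c|$ along a smooth nonvanishing command, and use it in place of the $J_i\lambda$ in item 1. The lower bounds concern exact isolability: the signatures constructed may be nearly dependent, and no noise margin is claimed.
\end{rem}

\subsection{Linear allocation laws}
Consider a general layout and a $k$-isolating law $v_h=A_h\tau_c$, so that $\sum_hA_h=I$. Call a cluster \emph{locked} if $\mathrm{rank}\,A_h\le1$, and let $U$ be the set of the other clusters. For an index set $J$, write $A_J\tau$ for the list of the $A_h\tau$, $h\in J$.

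The complement of $\bigcup_{h\in U}\ker A_h$ is dense and connected. For $J\subseteq U$ with $|J|=k$, the form $D_J(\tau)=\det[A_J\tau]$ does not vanish there, and so never changes sign on $\R^k$. Its degree is $k$. Hence $|U|\ge k$ forces $k$ to be even.

Suppose $|U|\ge2k-1$. We first claim that if $A_h\xi=0$ for some $h\in U$, then at most $k-1$ indices $j\in U$ have $A_j\xi\ne0$. Otherwise $k$ of the vectors $A_j\xi$ form a basis. For each set $J'$ of $k-1$ of their indices, $D_{J'\cup\{h\}}$ has an extremum at $\xi$, so its derivative $\det[A_hw,A_{J'}\xi]$ is zero for all $w$. Thus $A_hw$ lies in all the coordinate hyperplanes of the basis. This gives $A_h=0$, a contradiction.

Let $N$ be a kernel of largest dimension among the $\ker A_h$, $h\in U$, and suppose $N\ne\{0\}$. By the claim at a generic $\xi\in N$, at least $k$ clusters of $U$ have kernel exactly $N$. Some cluster $j$ has $A_j\xi\ne0$, since $\sum_hA_h\xi=\xi$. At a unit vector $w\perp N$, the signatures of those $k$ clusters form a basis. So some set $J'$ of $k-1$ of them satisfies $\det[A_{J'}w,A_j\xi]\ne0$, and this determinant is odd in $w$.

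For small $t>0$, the function $w\mapsto\det[A_{J'}w,A_j(\xi+tw)]$ therefore takes both signs on the unit sphere of $N^\perp$. That sphere is connected, so the function has a zero $w$. At the command $\xi+tw$, suitably scaled, we obtain $k$ nonzero dependent signatures, which is excluded.

Hence $N=\{0\}$. For $k$ indices $h_1,\dots,h_k\in U$, the vectors $A_{h_1}^{-1}A_{h_i}\lambda$ then form a continuous frame with first vector $\lambda$, and so $\rho=k$. This proves the following.

\begin{theo}\label{linear}
A linear $k$-isolating law has at most $k-1$ unlocked clusters if $k$ is odd, and at most $2k-2$ if $k$ is even and $k\notin\{2,4,8\}$.
\end{theo}

\begin{rem}
Let $Z$ be a Euclidean ball shared by $q\ge k$ identical clusters, with $k\notin\{2,4,8\}$. The average of $|\<\lambda,b\>|$ over $\Sp$ is at most $k^{-1/2}$ for a unit vector $b$. So a linear $k$-isolating law has authority at most $k^{-1/2}+(2k-2)/q$, whereas $\alpha_k\ge1-(k-1)/q$.
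\end{rem}

\section{Case study: overactuated marine vessels}
A vessel controlled in surge, sway and yaw has $k=3$ and $\rho=1$.

\subsubsection*{Individual thrusters}
The ship of \cite{CJ} has three azimuth thrusters and two tunnel thrusters, each forming one cluster:
$$
G=\left[\begin{array}{rr|rr|rr|r|r}
1&0&1&0&1&0&0&0\\
0&1&0&1&0&1&1&1\\
-5.91&-19.1&5.91&-19.1&0&18.5&30&35
\end{array}\right].
$$
Let the azimuth inputs be bounded by discs and the tunnel inputs by symmetric intervals, of any positive sizes.

By Theorem \ref{linear}, a linear law that isolates double faults among the loaded thrusters at every nonzero command must lock at least one azimuth thruster. The pseudo-inverse gives $A_h=G_hG_h^T(GG^T)^{-1}$, which has rank two for all three, so it fails at some command.

Any two azimuth thrusters together span $\R^3$, and hence have positive least share. Theorem \ref{fields}, applied to the three of them, gives $\alpha_3<1$. No continuous static law therefore isolates double faults on the whole attainable set, even among the loaded thrusters only. If double faults must be isolable among all five thrusters, Theorem \ref{half} gives $\alpha_3^*\le\min(1/2,\eta)$. In some direction the vessel is then no stronger than a single one of its thrusters.

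\subsubsection*{Thruster groups with common auxiliaries}
Suppose instead that the thrusters form $q\ge3$ groups with separate power supplies, and that all groups have the same three-dimensional attainable set. Theorem \ref{exact} gives every optimal value, as shown in Table 1.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
&single faults&double faults\\ \hline
among loaded groups&$(q-1)/q$&$(q-2)/q$\\ \hline
among all groups&$(q-2)/q$&$(\lfloor q/2\rfloor-1)/q$\\ \hline
\end{tabular}\\[2mm]
{\footnotesize Table 1 - Optimal authority of a vessel with $q$ identical groups}
\end{center}

The first row is exactly the authority that remains after the complete loss of one or two groups. In the interior of the set of commands that the vessel could still meet after such a loss, isolation among loaded groups thus needs no further reserve. Isolating double faults among all groups is much more expensive: with eight groups, the optimal authority falls from $3/4$ to $3/8$.

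\end{document}
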